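# How Much Entropy Does Networked Average Reward MARL Need? Relay Cascades and an Almost Linear Degree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong fixed-state entropy regularization removes the spurious optima of decentralized policy optimization in networked Markov decision processes, but the known sufficient strength grows with the number of agents. We determine how much is actually needed. Suppose that each agent has at most $\Delta$ neighbors, and that the total influence it receives and the total influence it exerts are both at most $\rho<1$. Then the worst-case threshold does not depend on the number of agents and equals
$$\Delta\big/(\log\Delta)^{2\log_2(1/\rho)+o(1)}.$$
Above the threshold, the regularized objective is strongly concave on every network. Below it, the objective can have exponentially many local maxima and is NP-hard to maximize approximately. The lower bound comes from a cascade of about $\log_2\log\Delta$ relays that filters out the noise created by the entropy. The upper bound shows that no network can filter this noise much faster.

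## 1 Introduction

In networked multi-agent reinforcement learning (MARL), each agent acts on its own state and interacts with its neighbors in a graph. When the total influence on every agent is below one, local value functions decay with distance and policy gradients can be estimated locally [2]. Gradient methods can still stop at poor policies. Zhang, Murthy, Shi and Wierman [1] exhibit such failures and propose a remedy: add an entropy bonus with fixed state weights, strong enough to make the objective concave.

The price of this remedy has not been determined. The threshold in [1] carries a factor of the number of agents $n$, and its closed-form estimate is of order $n^2$ even when the mixing constants are held fixed. There are two reasons to hope for much less. First, the total influence on an agent stays below one however many neighbors it has. Second, entropy randomizes the actions, and averaging over $\Delta$ random neighbors blurs a nonlinearity at scale $\Delta^{-1/2}$. These observations suggest a threshold of order $1$ or $\sqrt\Delta$, and lead to two questions.

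> *How much entropy is needed to remove all spurious optima from a weakly interacting network?*
>
> *With less entropy, can any efficient algorithm find the regularized optimum?*

**Our contributions.** Throughout, $\alpha:=2\log_2(1/\rho)$.

1. We show that both guesses are wrong. For every entropy weight up to a constant times $\Delta/(\log\Delta)^{\alpha}$, there are networks with exponentially many local maxima, and approximate maximization is NP-hard (Theorem 1).
2. We prove that a weight of order $\Delta(\log\log\Delta/\log\Delta)^{\alpha}$ gives strong concavity on every network, for every $n$ (Theorem 2). The bounds match up to a power of $\log\log\Delta$, so the exponent $\alpha$ is exact.
3. We show that a bound on the influence *exerted* is necessary for any such result. Under the hypothesis of [1, 2] alone, which bounds the influence received, the threshold can grow polynomially in $n$ (Proposition 1).

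## 2 Preliminaries

### 2.1 Networked MDP

We use the model of [1, 2]. The $n$ agents are the vertices of an undirected graph of maximum degree at most $\Delta$. The set $N_i$ consists of $i$ and its neighbors. Agent $i$ has finite state and action sets, with $|\mathcal S_i|\le S_{\max}$. It draws $a_i\sim\pi_i(\cdot\mid s_i)$ and earns $r_i(s_i,a_i)\in[-\bar r,\bar r]$. Its next state is drawn from $P_i(\cdot\mid s_{N_i},a_i)$, independently across agents. The stationary mean of $r=\sum_i r_i$ is $J(\pi)$.

Fix distributions $\omega_i$ on $\mathcal S_i$ with smallest entry $\omega_{\min}>0$, and let $h$ denote Shannon entropy. The regularized objective is
$$J_\iota=J+\iota\,\mathcal H_\omega,\qquad \mathcal H_\omega(\pi)=\sum_i\sum_{s}\omega_i(s)\,h\big(\pi_i(\cdot\mid s)\big).$$
We regard it as a function of the policy tables. Its interior critical points are exactly the policies that are stationary under the softmax parameterization. The *gain* of a policy is $G(\pi)=J_\iota(\pi)-J_\iota(\pi_{\rm unif})$, and $G^\star=\max_\pi G(\pi)$.

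### 2.2 Interaction coefficients

For $j\ne i$, let $C_{ij}$ be the largest total variation (TV) change in $P_i$ caused by changing $s_j$. Let $C_{ii}$ be the largest change caused by changing $(s_i,a_i)$.

**Assumption 1.** For some $\rho\in(0,1)$, every row sum and every column sum of $C$ is at most $\rho$.

The row condition is the one used in [1, 2]. It implies the column condition when $C$ is symmetric. Under the row condition, two copies of the chain can be coupled so that each agent disagrees at time $t$ with probability at most $\rho^t$. Hence the stationary law is unique for every policy, and $J$ is smooth.

We write $\lesssim$ and $O(\cdot)$ with constants that depend only on $\rho$ and $S_{\max}$.

## 3 Impossibility Results

We first explain why Assumption 1 involves the columns. The examples use the following agent. A *controller* has binary states and actions, and
$$\Pr(s'=1\mid a)=\tfrac12+\tfrac\rho2\big(a-\tfrac12\big).$$
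Write its policy as $\pi(1\mid s)=\frac12+u_s$, and let $y=\mathbb E a-\frac12$ in stationarity. Then $\Pr(s=1)=\frac12+\frac\rho2y$, and
$$y=\Pr(s=0)u_0+\Pr(s=1)u_1=\tfrac12(u_0+u_1)+\tfrac\rho2\,y\,(u_1-u_0).\tag{1}$$
All other agents in the examples have binary states and a single action. The weights $\omega_i$ are uniform.

**Proposition 1.** *Suppose $\rho(\Delta-1)>1$. There are arbitrarily large networks with row sums at most $\rho$ that have a suboptimal stationary point whenever $\iota\le c\,\bar r\,n^{1-\log(1/\rho)/\log(\Delta-1)}$, where $c=c(\rho,\Delta)>0$.*

*Proof.* Two controllers feed an agent with $\Pr(s'=1)=\frac12+\frac\rho4(2s_1-1)(2s_2-1)$. This agent feeds the root of a $(\Delta-1)$-ary tree of depth $k$. Each tree agent has $\Pr(s'=1)=\frac12+\rho(s_{\rm parent}-\frac12)$, and the leaves earn $\bar r s$. Then
$$J=\text{const}+\tfrac{\bar r}4\rho^{k+4}(\Delta-1)^k\,y_1y_2 .$$
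The uniform policy is stationary. Setting every $u_s$ equal to $u$ gives $y_1=y_2=u$ and costs $4\iota u^2+O(\iota u^4)$ in entropy. So the uniform policy is suboptimal if $16\iota<\bar r\rho^4(\rho(\Delta-1))^k$. Finally, $n=\Theta((\Delta-1)^k)$. ∎

Our main lower bound holds under the full Assumption 1.

**Theorem 1 (Traps and hardness below the threshold).** *There is an absolute constant $\varepsilon_1>0$ with the following property. For each $\rho\in(0,1)$ there are $c>0$ and $\Delta_0$ such that, whenever $\Delta\ge\Delta_0$ and*
$$0<\iota\le c\,\bar r\,\frac{\Delta}{(\log\Delta)^{\alpha}},$$
*the following hold for networks that satisfy Assumption 1 and have binary states, at most two actions per agent, and positive transition probabilities.*

1. *There are arbitrarily large networks on which $J_\iota$ has $2^{\Omega(n)}$ interior local maxima. One of them has gain at most $\frac35G^\star$.*
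2. *For fixed rational $\rho$ and $\iota$, it is NP-hard to find a policy with gain at least $(1-\varepsilon_1)G^\star$.*

*In both parts $G^\star=\Theta(n)$, and the constants in $\Omega$ and $\Theta$ may depend on $\rho,\Delta,\iota$.*

*Proof sketch.* An agent that counts $d\approx\Delta$ nearly fair bits sees noise of size $\sqrt d$. A relay subtracts the typical count and clips the result at a few standard deviations. It outputs a bit that equals one with probability about $d^{-1/2}$, yet it keeps a fraction $\rho$ of the signal. A count of $d$ such bits has noise only $d^{1/4}$.

After $t$ layers, the noise is about $d^{2^{-t-1}}$ and the signal is $\rho^t$. A final nonlinear agent therefore creates curvature about $\rho^{2t}d^{1-2^{-t-1}}$. At $t\approx\log_2\log d$ this is $d/(\log d)^\alpha$. Appendix B uses the cascade to encode maximum cut.

## 4 Analysis of the Regularized Objective

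**Theorem 2 (Concavity above the threshold).** *Suppose Assumption 1 holds and $\Delta\ge\Delta_0(\rho)$. There is $K=K(\rho,S_{\max})$ such that, with*
$$L=K\,\bar r\,\Delta\Big(\frac{\log\log\Delta}{\log\Delta}\Big)^{\alpha},$$
*the function $J+(L/\omega_{\min})\mathcal H_\omega$ is concave on the whole product of policy simplices.*

Since $\Delta$ is only an upper bound on the degree, networks of small degree are covered by $\Delta=\Delta_0$.

**Corollary 1.** *If $\iota\omega_{\min}>L$, then $J_\iota$ is $(\iota\omega_{\min}-L)$-strongly concave in the Euclidean norm. It has exactly one stationary policy, which is its global maximizer. A policy within $\varepsilon$ of the maximum can be found in randomized time polynomial in the instance size and $1/\varepsilon$.*

Together with Theorem 1, this gives the threshold stated in the abstract. The actor-critic analysis of [1] uses its threshold $\overline L_J$ only to obtain strong concavity. So under Assumption 1 and the other assumptions of [1], its last-iterate guarantee holds with $L$ in place of $\overline L_J$. The remaining constants in that guarantee still depend on $n$.

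*Proof sketch.* We expand one derivative of $J$ as a sum over influence paths. A second derivative can affect a path only through the $\Delta+1$ agents that the path reads at each time. The usual coupling bounds this effect by $\Delta\rho^t$ at lag $t$.

For small lags we do better. We force the agents being read to agree in the perturbed and unperturbed systems, and pay for this in Hellinger distance. Forcing an agent is cheap unless it produces a rare outcome, so we sometimes force its ancestors as well. The number of forced agents, divided by $\Delta$, is roughly squared at each step back in time. The argument therefore lasts for $T\approx\log_2\log\Delta$ steps, and the remaining lags contribute $\Delta\rho^{2T}$.

**Limitations and Future Work.** The two bounds differ by a factor $(\log\log\Delta)^\alpha$, and we do not know which is tight. The constant $K$ depends on the number of local states, though not on the number of actions. The hard instances need large $\Delta$. Their traps lose a constant fraction of the attainable gain, but that gain is small: at the top of the range in Theorem 1 it is of order $\bar r/(\Delta\log\log\Delta)$ per agent. All statements concern the regularized objective.

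# Appendix

**Proof map.**

1. **Theorem 1** follows from the analysis of the cascade (Lemma 1) and a reduction to a function on a cubic graph (Lemma 2).
2. **Theorem 2** combines a path expansion (Lemma 3) with crude derivative bounds (Lemma 4) and the forcing argument (Lemmas 5 and 6).
3. Lemmas 7 and 8 are auxiliary. Notation introduced in Appendix B is local to it.

## A Related Work

**Entropy in networked MARL.** The closest work is [1]. It introduced the objective studied here into this model and proved concavity for large $\iota$, with no lower bound on the weight required. Localized policy iteration [3] treats a discounted objective with entropy weighted by the visited states, and compares neighborhood policies with centralized ones. In [4], a softmax temperature is used to control spatial decay. Neither paper addresses the concavity threshold of $J_\iota$. For games with pairwise payoffs, [5] gives sufficient exploration rates that depend on the graph rather than on the number of players. Our degree dependence has a different origin: it persists after the total influence is normalized, and it comes from interactions among many neighbors.

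**Techniques.** First-order influence bounds are due to Dobrushin and Vasershtein [6], and second-order estimates under Dobrushin's condition appear in [7]. Coupling combined with a change of measure is a standard device [8], as is bounding total variation by summed conditional Hellinger distances [10]. Our random set of forced agents is in the spirit of Kalikow decompositions [9]. Detecting a small bias with a shallow circuit is known as the coin problem [11]. To our knowledge, the cascade, the forcing scheme that matches it, and the resulting exponent are new.

## B Proof of the Impossibility Result

**Proof roadmap.** Each vertex of a cubic graph receives a block of controllers. A cascade transmits the block's average bias almost linearly and with little noise. Each edge rewards the difference between the biases of its endpoints.

### B.1 Construction

Let $A\ge3$ be an integer, to be fixed in Lemma 2, and let $d=\lfloor\Delta/4\rfloor\ge6A$. Put $b_j=A\,2^{j+2^j}$. Let $T$ be the least $j$ with $b_j>d/3$, so $1\le T\le\log_2\log_2d+1$. Set $m_t=b_{T-t}$. Then
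$$m_0>d/3\ge m_1\ge\dots\ge m_T=2A,\qquad m_{t-1}/m_t^2=2^{1-(T-t)}/A.\tag{2}$$
Let $\rho_1=\rho/2$, and $\rho_t=\rho$ for $t\ge2$. Define
$$\gamma=\frac\rho2\prod_{t=1}^T\rho_t=\frac{\rho^{T+1}}4,\qquad \sigma=\frac A{16}\min_{j\ge0}\rho^{j+1}2^{2^j},\qquad U=\frac{\sigma}{d\gamma},\qquad r_0=\frac{\iota U}{\rho\gamma}.$$
For fixed $A$ we have $U\to0$ as $\Delta\to\infty$, and we assume $U<1/2$. Moreover $r_0=16\sigma\iota/(d\rho^{2T+3})$ and $\rho^{2T}\ge\rho^2(\log_2d)^{-\alpha}$. Thus $r_0\le\bar r$ throughout the range of Theorem 1, for a suitable $c=c(\rho,A)$.

Fix a cubic graph on $p$ vertices, and let $N=d^{T+1}$. For each index $w\in[d]^{T+1}$, create the following agents.

- For each vertex $v$, there is a controller $(v,0,w)$.
- For each $v$ and $1\le t\le T$, there is a *relay* $(v,t,w)$. Its parents are the $d$ agents $(v,t-1,w')$ with $w'=w$ outside coordinate $t$. If $Y$ of them are in state 1, it moves to state 1 with probability
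$$\varphi_t(Y)=\frac{\rho_t}{d}\Big(2m_t+\operatorname{clip}_{[-m_t,m_t]}(Y-\mu_{t-1})\Big).$$
Here $\mu_0=d/2$, and $\mu_t=d\,\mathbb E\varphi_t(Y)$ for $Y\sim\mathrm{Bin}(d,\mu_{t-1}/d)$.
- For each edge $vv'$, there is a *judge* $(vv',w)$. Let $Y_v$ count the agents $(v,T,w')$ in state 1 with $w'=w$ outside coordinate $T+1$, and define $Y_{v'}$ in the same way. The judge moves to state 1 with probability $\frac12+\frac\rho{3d}|Y_v-Y_{v'}|$.

Judges earn $r_0s$, and the other agents earn nothing. All transition probabilities lie in $(0,1)$, and all degrees are at most $4d$.

The row sums of $C$ are at most $\rho/2$ for controllers, $\rho_t$ for relays and $2\rho/3$ for judges. The column sums are at most $\rho/2+\rho_1$ for controllers, $\rho$ for inner relays, and $3d\cdot\rho/(3d)$ for the last relays. So Assumption 1 holds. Also $n=Np(T+\frac52)$.

Distinct parents of a relay or judge have disjoint sets of ancestors. Their states are therefore independent in stationarity. Each of the $N$ controllers of $v$ reaches each of the $3N$ judges on edges at $v$ by exactly one path.

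### B.2 The reduced objective

**Lemma 1 (The cascade is nearly linear).** *For every policy and every controller, $|\partial J/\partial y|\le\iota U$. If $|y|\le U$ for all controllers, then every judge's count satisfies*
$$\operatorname{Var}Y_v\le6A,\qquad |\mathbb EY_v-\mu_T-d\gamma\,\bar y_v|\le48\sigma/A,$$
*where $\bar y_v$ is the average of $y$ over the controllers of $v$.*

*Proof.* The derivative of a relay's marginal with respect to one parent's marginal is
$$\mathbb E[\varphi_t(Y'+1)-\varphi_t(Y')]\in[0,\rho_t/d],\tag{3}$$
where $Y'$ counts the other parents. For a judge, the corresponding derivative is at most $\rho/(3d)$ in absolute value. Hence
$$|\partial J/\partial y|\le r_0\cdot3N\cdot\frac{\rho}{3d}\cdot\frac{\gamma}{d^T}=r_0\rho\gamma=\iota U.$$

Now let all $|y|\le U$. Fix $t$ and put $j=T-t$. When all $y$ vanish, a layer-$t$ relay sees mean count $\mu_{t-1}$. By (3), the actual mean differs from this by at most
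$$\frac{d\gamma U}{\rho_t\cdots\rho_T}\le2\sigma\rho^{-(j+1)}\le \frac{m_t}8.$$
So $|\mathbb EY'-\mu_{t-1}|\le m_t/8+1$.

The increment in (3) equals $\rho_t/d$ whenever $|Y'-\mu_{t-1}|\le m_t-1$. Since $m_t\ge6$, this holds whenever $|Y'-\mathbb EY'|\le m_t/2$. Also $\operatorname{Var}Y'\le3m_{t-1}$. For $t\ge2$ this is because $\varphi_{t-1}\le3m_{t-1}/d$, and for $t=1$ it is because $d/4\le3m_0$.

By Chebyshev's inequality and (2), the derivative (3) is at least $(1-24\cdot2^{-j}/A)\rho_t/d$. Multiplying along a path shows that every partial derivative of $\mathbb EY_v$ in a controller of $v$ lies between $(1-48/A)\,d\gamma/N$ and $d\gamma/N$. Integrating from $y=0$ gives the bound on the mean. Finally, $\operatorname{Var}Y_v\le3m_T=6A$. ∎

Call the set of policies with all $|u_s|\le U$ *the box*. Differentiating (1) gives $0<\partial y/\partial u_s\le2$, so $|\partial J/\partial u_s|\le2\iota U$. For $u_s\ne0$, the entropy term pulls $u_s$ toward zero with slope greater than $2\iota|u_s|$. Therefore:

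$(\ast)$ *If $|u_s|\ge U$, moving $u_s$ slightly toward zero strictly increases $J_\iota$. In particular, clipping a policy to the box does not decrease $J_\iota$.*

For a policy in the box, consider the $2N$ numbers $4u_s/U$ belonging to the controllers of $v$. Let $z_v$ be their mean and $D_v$ their variance. Define
$$\Psi(z)=\frac23\sum_{vv'}|z_v-z_{v'}|-\sum_vz_v^2,\qquad \Lambda=\frac{\iota NU^2}8,$$
where the first sum runs over the edges.

**Lemma 2 (Reduction).** *For each $\varepsilon>0$ there are $A$ and $\Delta_0$, depending only on $\varepsilon$ and $\rho$, such that for $\Delta\ge\Delta_0$ every policy in the box satisfies*
$$\Big|\frac{G(\pi)}\Lambda-\Psi(z)+\sum_vD_v\Big|\le\varepsilon p.$$

*Proof.* In the box, (1) gives $|y|\le U$ and $|y-\frac12(u_0+u_1)|\le U^2$. Lemma 1 then yields
$$\Big|\mathbb E|Y_v-Y_{v'}|-\frac\sigma4|z_v-z_{v'}|\Big|\le\frac{96\sigma}A+\sqrt{12A}+2\sigma U.$$
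Since $\sigma$ is proportional to $A$, the right side is $\sigma\cdot O(A^{-1/2}+U)$. Up to an additive constant, the $N$ judges of an edge contribute
$$Nr_0\frac\rho{3d}\cdot\frac\sigma4\Big(|z_v-z_{v'}|+O(A^{-1/2}+U)\Big)=\frac23\Lambda\Big(|z_v-z_{v'}|+O(A^{-1/2}+U)\Big).$$
The binary entropy at $\frac12+u$ is $\log2-2u^2+O(u^4)$. So the controllers of $v$ contribute $-\Lambda(z_v^2+D_v+O(U^2))$, again up to a constant. Subtract the same expressions at the uniform policy. Then choose $A$ large, and after that $\Delta_0$. ∎

### B.3 Proof of Theorem 1

For an orientation of the cubic graph, let $o_v\in\{\pm1,\pm3\}$ be out-degree minus in-degree. Since $\sum_{vv'}|z_v-z_{v'}|=\max_o\sum_vo_vz_v$,
$$\Psi(z)=\max_o\sum_v\Big[\frac{o_v^2}9-\Big(z_v-\frac{o_v}3\Big)^2\Big].\tag{4}$$
The maximum in (4) is attained by orienting edges from larger to smaller $z$. If $k$ vertices are neither sources nor sinks, then $\sum_vo_v^2/9=p-8k/9$.

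Let $\beta$ be the least number of edges left uncut by a bipartition. We claim that the least possible $k$ is $\beta$; this is the equivalence of vertex and edge bipartization in degree three [13].

- Given an orientation, put the sources on one side and the sinks on the other. Add each of the $k$ other vertices to a side containing at most one of its already placed neighbors. At most $k$ edges are uncut.
- Given a bipartition, discard one endpoint of each uncut edge. Make the remaining vertices sources or sinks according to their side.

Thus $\max\Psi=p-8\beta/9\ge p/9$, attained at some $z\in[-1,1]^p$. Any such $z$ is realized in the box with all $D_v=0$. By $(\ast)$ and Lemma 2,
$$|G^\star/\Lambda-\max\Psi|\le\varepsilon p.\tag{5}$$
For small $\varepsilon$, this shows $G^\star=\Theta(n)$.

**Part 1.** Take the cube graph, which is bipartite, so $p=8$ and $\max\Psi=8$. Give its four antipodal pairs the values $z^*_v=1,\frac13,-\frac13,-1$. Each vertex has one neighbor in each of the other three pairs, so the induced orientation has $o=3z^*$. By (4),
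$$\Psi(z)=\tfrac{40}9-\|z-z^*\|_2^2\qquad\text{whenever }\|z-z^*\|_\infty\le\tfrac13 .$$

Take $\varepsilon<1/144$, and maximize $J_\iota$ over the policies in the box with $\|z-z^*\|_\infty\le\frac13$. By Lemma 2, a maximizer has $\|z-z^*\|_\infty<\frac13$. By $(\ast)$, it lies in the interior of the box. It is therefore an interior local maximum of $J_\iota$. Its gain is at most $(\frac{40}9+8\varepsilon)\Lambda<\frac35G^\star$.

Now take disjoint copies of this network. The objective is additive, so each copy may independently sit at this trap or at its global maximum.

**Part 2.** We use the following result [12]: there is $\varepsilon_0>0$ such that it is NP-hard, given a cubic graph on $p$ vertices, to find a cut within $\varepsilon_0p$ edges of the maximum.

For fixed parameters, our network has rational entries and size linear in $p$. Suppose $G(\pi)\ge(1-\varepsilon_1)G^\star$. Clip $\pi$ to the box and compute $z$. Lemma 2 and (5) give $\Psi(z)\ge\max\Psi-2(\varepsilon+\varepsilon_1)p$.

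By (4), the orientation induced by $z$ has $k\le\beta+\frac94(\varepsilon+\varepsilon_1)p$. It yields a cut that misses at most $k$ edges. Choosing $\varepsilon,\varepsilon_1\le\varepsilon_0/5$ completes the proof. ∎

## C Proof of Concavity

**Proof roadmap.** Lemma 3 reduces the Hessian to first derivatives of simpler objects, called marked systems. Lemma 5 bounds the effect of a finite perturbation on a marked system. Lemma 6 turns this into a derivative bound, using Lemma 4. We then sum over paths.

Fix an interior policy $\pi$. A *direction* $u$ satisfies $\sum_au_i(s,a)=0$ for all $i,s$. Define two vectors in $\mathbb R^n$ by
$$\bar u_i=\max_s\sum_a|u_i(s,a)|,\qquad x_i=\max_s\Big(\sum_a\frac{u_i(s,a)^2}{\pi_i(a\mid s)}\Big)^{1/2}.$$
By Cauchy–Schwarz, $\bar u\le x$.

Let $J_H(\pi)$ be the expected total reward at time $H$, from a fixed initial state. Then $|J_H-J|\le2\bar rn\rho^H$. We will prove that, for every $H$,
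$$|D^2J_H(\pi)[u,u]|\le L\|x\|_2^2.\tag{6}$$

We use one fact repeatedly. A signed measure with total mass zero and TV norm (half its $\ell_1$ norm) at most $c$ equals $c$ times the difference of two probability measures.

### C.1 Marked systems

**Definition 1.** A *marked system* of height $H$ has a node $(l,t)$ for every agent $l$ and every layer $0\le t\le H$. One node $(w_t,t)$ in each layer is marked. Given the earlier layers, the nodes of a layer take their values independently. For $t\ge1$, the law of $(l,t)$ depends only on the values of $N_l$ in layer $t-1$.

- An unmarked node $(l,t)$ draws a state in $\mathcal S_l$ and then an action from $\pi_l$. Changing the value of an unmarked node $(e,t-1)$ moves the law of this state by at most $C_{le}$ in TV. In layer 0, the state has an arbitrary fixed law.
- A marked node takes values in any finite set. There is no bound on how strongly it depends on its neighborhood or influences the next layer.

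The *output* is a function of the value of $(w_H,H)$, bounded by 1 in absolute value.

Let $g$ be the expected output. Let $\partial_ug$ be its derivative when the policies of the unmarked nodes *in layer 0 only* move in direction $u$. For $0\le t<H$, define $\gamma^t\in\mathbb R^n$ by
$$\gamma^t_e=\sum_{l\in N_{w_{t+1}}}(C^t)_{le}.$$
Sums involving $\gamma^t$ are restricted to $t<H$.

Give each pair $(j,t)$ in the MDP its own copy of the policy $\pi_j$. Then $J_H$ is affine in each copy. Write $\partial_{(j,t)}$ for the derivative in that copy along $u_j$. For a path $w=(w_{t_0},\dots,w_H)$, let $C(w)=\prod_tC_{w_{t+1}w_t}$.

**Lemma 3 (Path expansion).** *For all values of the other policy copies,*
$$\partial_{(j,t_0)}J_H=\bar r\,x_j\sum_{w:\,w_{t_0}=j}C(w)\,g_w .$$
*Here $g_w$ is the expected output of a process that, from any time $t_1\ge t_0$ onward and conditionally on earlier times, is a marked system with marks $w$. For $t>t_0$, the copy $(w_t,t)$ enters only through two action draws at the marked node.*

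*Proof.* Write $u_j(s,\cdot)=\frac{x_j}2(\mu_s^+-\mu_s^-)$ with probability measures $\mu_s^\pm$. Then $\partial_{(j,t_0)}J_H$ is $x_j/2$ times an expected difference of values between two state-action configurations $X^+,X^-$ that differ only at $j$. The marked node stores the pair $(X_j^+,X_j^-)$.

Suppose $X^\pm$ differ only at $w_t$. Let $K_l^\pm$ be the law of the next state-action pair of agent $l$, given $X^\pm$. Telescoping gives
$$\bigotimes_lK_l^+-\bigotimes_lK_l^-=\sum_v\Big(\bigotimes_{l<v}K_l^+\Big)\otimes(K_v^+-K_v^-)\otimes\Big(\bigotimes_{l>v}K_l^-\Big).$$
The difference of the two state laws at $v$ is $C_{vw_t}$ times a difference of two probability measures. These measures depend only on the values in $N_v$.

In the term indexed by $v$, set $w_{t+1}=v$. Let the marked node draw one state from each of the two measures, and an action for each state. Every other node $l$ draws from $K_l^+$ or $K_l^-$, as the term prescribes. This produces two configurations that differ only at $w_{t+1}$, and extracts a factor $C_{w_{t+1}w_t}$.

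Iterate until time $H$. The two total rewards then differ only in $r_{w_H}$. Take this difference divided by $2\bar r$ as the output. ∎

**Lemma 4 (Crude bounds).** *Every marked system satisfies $|\partial_ug|\le\sum_t\langle\gamma^t,\bar u\rangle$. Suppose $v$ is a direction with $|v|\le\pi$ entrywise, and let $g(\epsilon)$ use the policies $\pi+\epsilon v$ at the unmarked nodes of layer 0. Then $|g''(\epsilon)|\lesssim\Delta^2$ on $[0,1]$.*

*Proof.* Let $F_t$ be the expected output given layer $t$. Use the first and second differences $\delta_l,\delta_{ll'}$ of Lemma 7. Since $|F_t|\le1$, the marked coordinate $w$ satisfies $\delta_wF_t\le2$ and $\delta_{wl}F_t\le2\delta_lF_t$. Bound the influence of each member of $N_{w_{t+1}}$ on the marked node by 1.

For unmarked $e$, Lemma 7 gives
$$\delta_eF_t\le\sum_{l\text{ unmarked}}C_{le}\,\delta_lF_{t+1}+2\cdot\mathbf 1\{e\in N_{w_{t+1}}\}.$$
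As $F_H$ depends only on the marked node, $\delta_eF_0\le2\sum_t\gamma_e^t$. The perturbation of node $e$ has TV norm at most $\bar u_e/2$, which proves the first claim.

Let $a_t=\sum_l\delta_lF_t$ and $b_t=\sum_{l\ne l'}\delta_{ll'}F_t$, with sums over unmarked nodes. Then $a_H=b_H=0$, and Lemma 7 gives
$$a_t\le\rho a_{t+1}+2(\Delta+1),$$
$$b_t\le2\Delta\big(\rho a_{t+1}+2(\Delta+1)\big)+\rho^2b_{t+1}+4\rho(\Delta+1)a_{t+1}.$$
The three terms bounding $b_t$ arise when the two changes act on the same node, on two unmarked nodes, and on one marked and one unmarked node. Hence $a_t\lesssim\Delta$ and $b_t\lesssim\Delta^2$. Finally, $|g''|\le b_0/4$. ∎

### C.2 Forcing agreement

Set $\eta=(\log\Delta)^{-\alpha}$ and $B=\eta^{-7}$. Let $T$ be the largest integer with $(8B)^{2^T}\le\sqrt\Delta$. For $\Delta\ge\Delta_0(\rho)$,
$$1\le T\le\eta^{-1},\qquad \Delta^{-1/2}\le\eta^4,\qquad \rho^{2T}=(2^T)^{-\alpha}\lesssim\Big(\frac{\log\log\Delta}{\log\Delta}\Big)^\alpha.\tag{7}$$
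Write $\mathrm{Hel}^2(q,q')=\sum_y(\sqrt{q_y}-\sqrt{q'_y})^2$.

**Lemma 5 (A finite step).** *Let $v$ and $g(\epsilon)$ be as in Lemma 4, and take $\epsilon=\eta^2/\Delta$. Then*
$$|g(\epsilon)-g(0)|\le\epsilon\sum_{t\ge T}\langle\gamma^t,\bar v\rangle+O(\eta^4).$$

*Proof.* Call the unperturbed and perturbed systems 0 and 1.

**Step 1: a random set of forced nodes.** For $0\le t<T$, put $m_t=(8B)^{2^{T-t}-1}$ and $K_t=Bm_t$. For nodes $a=(l,t)$ and $b=(e,t')$ with $t'<t$, let $G_{ab}=(C^{t-t'})_{le}$. Give the nodes independent variables $V_a$, uniform on $(0,1)$.

We build a set $R$ of unmarked nodes. Start with the unmarked nodes of $N_{w_{t+1}}\times\{t\}$ for all $t<\min(T,H)$. Then proceed from later layers to earlier ones. For each $a=(l,t)\in R$ with $t\ge1$:

- add every earlier unmarked node $b$ with $K_tG_{ab}\ge V_a$;
- if $V_a\le K_t/\Delta$, add all unmarked nodes of $N_l\times\{t-1\}$.

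Whether $a\in R$ depends only on the variables in later layers, so it is independent of $V_a$.

Let $n_t$ be the expected number of nodes of $R$ in layer $t$. Each node of $R$ in layer $t'$ adds, in expectation, at most $3K_{t'}$ nodes to any one earlier layer. Thus
$$n_t\le2\Delta+3\sum_{t'>t}n_{t'}K_{t'}.$$
We have $m_{T-1}=8B$, $m_t=8Bm_{t+1}^2$ and $\sum_{t'>t}m_{t'}^2\le2m_{t+1}^2$. Backward induction gives
$$n_t\le\Delta m_t.\tag{8}$$

**Step 2: representing the forced nodes.** Let $q_a$ be the conditional law of the state of node $a$. In both systems, let each $a\in R$ outside layer 0 draw its state from $\Phi_{V_a}(q_a)$ instead, where $\Phi$ is given by Lemma 8.

Averaging over $V$ recovers the original systems. To see this, write the probability of a trajectory as a product over nodes, and integrate out the variables in layer 1. Each factor in that layer returns to its original value, whether or not its node belongs to $R$. The variables in layer 2 now appear only in the factors of layer 2, so we can repeat the argument layer by layer.

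**Step 3: the coupling.** Condition on $V$. Generate a pair of trajectories $(X^0,X^1)$ layer by layer, independently across the nodes of a layer. At an unmarked node outside $R$, use a maximal coupling of the two conditional laws. At a marked node or a node of $R$, draw a single value and assign it to both trajectories.

Let $\mathbf P_{bc}$ be the resulting law when the marked nodes draw from the conditional law of system $b$, and the nodes of $R$ draw from that of system $c$. We also allow $c=\frac12$, meaning the average of the two laws. Under $\mathbf P_{00}$, the trajectory $X^0$ follows system 0. Under $\mathbf P_{11}$, the trajectory $X^1$ follows system 1. The two trajectories always have the same output, so
$$|g(\epsilon)-g(0)|\le2\,\mathbb E_V\big[\mathrm{TV}(\mathbf P_{00},\mathbf P_{10})+\mathrm{TV}(\mathbf P_{10},\mathbf P_{11})\big].\tag{9}$$

The following estimates hold under every $\mathbf P_{bc}$. Let $d_a=\mathbf 1\{X_a^0\ne X_a^1\}$ and $\xi_a=d_a-\mathbb E[d_a\mid\text{earlier layers}]$. Both vanish at marked nodes and on $R$. As vectors indexed by agents,
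$$d(0)\le\tfrac\epsilon2\bar v+\xi(0),\qquad d(t)\le C\,d(t-1)+\xi(t).\tag{10}$$
Hence $\mathbb E\,d(t)\le\frac\epsilon2C^t\bar v\le\epsilon\mathbf 1$. The $\xi_a$ are orthogonal, because they are centered given the past and conditionally independent within a layer. Also $\mathbb E\xi_a^2\le\epsilon$.

The laws $\mathbf P_{00}$ and $\mathbf P_{10}$ can be coupled to agree until a marked node reads a disagreement. No marked node can do so in a layer $t<T$, by the choice of $R$. Therefore
$$\mathrm{TV}(\mathbf P_{00},\mathbf P_{10})\le\frac\epsilon2\sum_{t\ge T}\langle\gamma^t,\bar v\rangle.\tag{11}$$

**Step 4: the cost of forcing.** For $a\in R$, let $\mathcal K_a$ be the squared Hellinger distance between its two conditional laws. In layer 0 we have $\mathcal K_a\le\epsilon^2$, since $|v|\le\pi$.

For $a=(l,t)$ with $t\ge1$, put $W_a=(C\,d(t-1))_l$. Lemma 8 gives $\mathcal K_a\lesssim W_a^2/V_a^2$. If $V_a\le K_t/\Delta$, then $W_a=0$. Otherwise, iterating (10) gives
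$$0\le W_a\le\epsilon+\sum_bG_{ab}\xi_b .$$
Only nodes outside $R$ contribute to this sum, and they satisfy $K_tG_{ab}<V_a$. By orthogonality,
$$\mathbb E[\mathcal K_a\mid V]\lesssim\frac{\epsilon^2\,\mathbf 1\{V_a>K_t/\Delta\}+\epsilon\sum_bG_{ab}^2\,\mathbf 1\{V_a>K_tG_{ab}\}}{V_a^2}.$$
The right side depends only on $V_a$. Its integral over $V_a$ is at most
$$\frac{\epsilon^2\Delta+\epsilon\sum_bG_{ab}}{K_t}\lesssim\frac{\epsilon}{K_t},$$
because $\epsilon\Delta\le1$ and $\sum_bG_{ab}\le\rho/(1-\rho)$. Since $V_a$ is independent of the event $a\in R$, (7) and (8) give
$$\mathbb E\sum_{a\in R}\mathcal K_a\lesssim\sum_{t=1}^{T-1}\frac{n_t\epsilon}{K_t}+n_0\epsilon^2\le T\eta^9+\eta^4\Delta^{-1/2}\lesssim\eta^8.\tag{12}$$

For any two laws,
$$\mathrm{KL}\Big(q\,\Big\|\,\frac{q+q'}2\Big)\le\sum_y\frac{(q_y-q'_y)^2}{2(q_y+q'_y)}\le\mathrm{Hel}^2(q,q').$$
By the chain rule and (12), $\mathbb E_V\mathrm{KL}(\mathbf P_{1c}\|\mathbf P_{1\frac12})\lesssim\eta^8$ for $c=0$ and for $c=1$. Pinsker's inequality, Jensen's inequality and the triangle inequality give $\mathbb E_V\mathrm{TV}(\mathbf P_{10},\mathbf P_{11})\lesssim\eta^4$. Substituting this and (11) into (9) proves the lemma. ∎

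**Lemma 6 (Derivative of a marked system).** *For every direction $u$, with $x^2$ the entrywise square of $x$,*
$$|\partial_ug|\lesssim\sum_{t\ge T}\langle\gamma^t,x\rangle+\eta\Big(\Delta\sum_{t\ge0}\langle\gamma^t,x^2\rangle\Big)^{1/2}.$$

*Proof.* First let $|v|\le\pi$. Taylor's theorem with Lemmas 4 and 5 gives
$$|\partial_vg|\le\frac{|g(\epsilon)-g(0)|}\epsilon+O(\epsilon\Delta^2)\le\sum_{t\ge T}\langle\gamma^t,\bar v\rangle+O(\eta^2\Delta).\tag{13}$$

For general $u$, let $S=\sum_t\langle\gamma^t,x^2\rangle$. If $S=0$, then $\partial_ug=0$ by Lemma 4. Otherwise put $M=\eta^{-1}\sqrt{S/\Delta}$. For each agent and state, define
$$\tilde u=u\,\mathbf 1\{|u|\le M\pi\},\qquad u'=\tilde u-\pi\sum_a\tilde u(a).$$
Then $u'$ is a direction with $|u'|\le2M\pi$ and $\overline{u'}\le2x$. Moreover $\sum_a|u-\tilde u|\le x^2/M$, so $\overline{u-u'}\le2x^2/M$.

Apply (13) to $u'/(2M)$ and Lemma 4 to $u-u'$. This gives
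$$|\partial_ug|\le2\sum_{t\ge T}\langle\gamma^t,x\rangle+O(M\eta^2\Delta)+\frac{2S}M.$$
The last two terms are both $O(\eta\sqrt{\Delta S})$. ∎

### C.3 Proofs of Theorem 2 and Corollary 1

The Hessian $D^2J_H[u,u]$ is the sum of the mixed derivatives over ordered pairs of distinct policy copies. Group these by the earlier time $t_0$ and the later time $t_1\ge t_0$. Expand the earlier derivative by Lemma 3.

Next, differentiate each $g_w$ in the copies at time $t_1$. Conditionally on earlier times, the unmarked copies are handled by Lemma 6. When $t_1>t_0$, the marked copy contributes at most $2x_{w_{t_1}}$, since it governs two action draws. When $t_1=t_0$, that copy is not differentiated again.

Define
$$y_v^t=\sum_{l\in N_v}(C^tx)_l,\qquad z_v^t=\sum_{l\in N_v}(C^tx^2)_l.$$
The pair $(t_0,t_1)$ contributes at most a constant times
$$\bar r\sum_wC(w)\,x_{w_{t_0}}\bigg[x_{w_{t_1}}+\sum_{t\ge T}y^t_{w_{t_1+t+1}}+\eta\Big(\Delta\sum_{t\ge0}z^t_{w_{t_1+t+1}}\Big)^{1/2}\bigg].\tag{14}$$
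Here $w$ ranges over all paths from time $t_0$ to time $H$, and $t<H-t_1$.

We now use the column sums for the first time. For every time $t$ and agent $v$,
$$\sum_{w:\,w_t=v}C(w)=(C^{t-t_0}\mathbf 1)_v\,(\mathbf 1^\top C^{H-t})_v\le\rho^{H-t_0}.$$
Also $\|C\|_{2\to2}\le\rho$, and the graph is undirected. Hence
$$\|y^t\|_2\le(\Delta+1)\rho^t\|x\|_2,\qquad \sum_vz_v^t\le(\Delta+1)\rho^t\|x\|_2^2.$$
By Cauchy–Schwarz with the weights $C(w)$, expression (14) is
$$\lesssim\bar r\,\|x\|_2^2\,\rho^{H-t_0}\Big(1+\Delta\rho^T\mathbf 1\{H-t_1>T\}+\eta\Delta\Big).$$
Summing over $t_0\le t_1\le H$ gives
$$|D^2J_H[u,u]|\lesssim\bar r\,\big(1+\Delta\rho^{2T}+\eta\Delta\big)\|x\|_2^2.$$
By (7), this proves (6).

The entropy satisfies
$$D^2\mathcal H_\omega[u,u]=-\sum_{i,s,a}\omega_i(s)\frac{u_i(s,a)^2}{\pi_i(a\mid s)}\le-\omega_{\min}\max\{\|x\|_2^2,\|u\|_2^2\}.\tag{15}$$
So $J_H+(L/\omega_{\min})\mathcal H_\omega$ is concave in the interior, and on the closed simplices by continuity. Letting $H\to\infty$ proves Theorem 2. ∎

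For Corollary 1, strong concavity follows from Theorem 2 and (15). The maximizer is interior, because $J$ is smooth and the entropy has infinite inward slope at the boundary. It is therefore the unique stationary policy.

For the algorithm, choose $H=O(\log(2+\bar rn/\varepsilon))$. Restrict to policies whose entries are at least a suitable inverse polynomial. These two changes cost at most $\varepsilon/2$. The function $J_H+\iota\mathcal H_\omega$ is concave, and one simulated trajectory gives an unbiased, polynomially bounded likelihood-ratio estimate of its gradient. Projected stochastic gradient ascent then reaches accuracy $\varepsilon/2$ in polynomially many steps. ∎

## D Auxiliary Lemmas

For a function $F$ on a finite product space, let $\delta_vF$ be the largest change caused by changing coordinate $v$. For $v\ne v'$, let $\delta_{vv'}F$ be the largest absolute second difference in these two coordinates.

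**Lemma 7 (Differences of product measures).** *Let $\mu^{ab}=\bigotimes_v\mu_v^{ab}$ for $a,b\in\{0,1\}$. Suppose that switching $a$ moves $\mu_v^{ab}$ by at most $p_v$ in TV, and switching $b$ moves it by at most $p'_v$. Then $|(\mu^{10}-\mu^{00})F|\le\sum_vp_v\delta_vF$, and*
$$|(\mu^{11}-\mu^{10}-\mu^{01}+\mu^{00})F|\le2\sum_v\min(p_v,p'_v)\,\delta_vF+\sum_{v\ne v'}p_vp'_{v'}\,\delta_{vv'}F.$$

*Proof.* Extend each $\mu_v^{ab}$ bilinearly to $(a,b)\in[0,1]^2$. It remains a probability measure. Its derivatives $\partial_a$, $\partial_b$ and $\partial_a\partial_b$ have mass zero, and their TV norms are at most $p_v$, $p'_v$ and $2\min(p_v,p'_v)$. Differentiate $\mu^{ab}F$ by the product rule, write each derivative as a multiple of a difference of probability measures, and integrate. ∎

**Lemma 8 (Decomposition by scale).** *On a set of at most $S_{\max}$ points, there are maps $\Phi_V$, for $V\in(0,1)$, from distributions to distributions such that*
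$$\int_0^1\Phi_V(q)\,dV=q,\qquad \mathrm{Hel}^2\big(\Phi_V(q),\Phi_V(q')\big)\lesssim\frac{\mathrm{TV}(q,q')^2}{V^2}.$$

*Proof.* Let $c=1/(2S_{\max})$, and define
$$\phi_V(p)=c\Big(\frac p{p+cV}\Big)^2,\qquad \lambda_V(q)=1-\sum_y\phi_V(q_y),\qquad Z(q)=\sum_y\frac{q_y^2}{q_y+c}.$$
Then $\lambda_V\in[\frac12,1]$. Since $\int_0^1\phi_V(p)\,dV=p-p^2/(p+c)$, we have $\int_0^1\lambda_V\,dV=Z$, and so $Z\in[\frac12,1]$. Put
$$\Phi_V(q)_y=\phi_V(q_y)+\lambda_V(q)\,\frac{q_y^2}{(q_y+c)Z(q)}.$$
This is a probability distribution, and its integral over $V$ is $q$.

The map $p\mapsto p/(p+cV)$ is bounded by 1 and is $1/(cV)$-Lipschitz. Hence $\sqrt{\phi_V(q_y)}$ and $\sqrt{\lambda_V(q)}$ are bounded and $O(1/V)$-Lipschitz in $q$. The function $q_y/\sqrt{(q_y+c)Z(q)}$ is bounded and $O(1)$-Lipschitz. So $\sqrt{\Phi_V(q)_y}$ is the Euclidean norm of a pair of $O(1/V)$-Lipschitz functions, and is itself $O(1/V)$-Lipschitz. Squaring and summing over $y$ proves the bound. ∎
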